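\documentclass[a4paper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\util}{util}
\DeclareMathOperator{\egal}{egal}
\DeclareMathOperator{\pos}{pos}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\series}{\mathcal{W}}
\newcommand{\SCE}{\textup{$\alpha$-$\beta$-SCE}}

\title{A Simple Algorithm for Electing Successive Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A \emph{successive committee election} asks for $\tau$ committees of size~$k$,
  drawn from $m$ candidates, such that nobody serves for more than one
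  uninterrupted term of at most $f$ steps. The goal is to maximize the sum or the
  minimum of the committee scores. The main theorem of Jain and Kaczmarczyk
  (IJCAI-25) solves this problem in $\OO^\star(m!\,(k+1)^m)$ time for a range of
  scoring functions. We give a short, elementary proof of that theorem, made of
  one averaging argument and one recurrence. It applies to every polynomial-time
  computable scoring function and lowers the running time to $\OO^\star(5^m)$,
  and to $\OO^\star(2^m)$ for constant~$k$. Also for constant~$k$, adding color
  coding gives fixed-parameter tractability with respect
  to~$\lceil\tau/f\rceil$.
\end{abstract}

\section{Introduction}

A film festival lasts twelve days and needs a panel of three critics every
evening. Each critic is willing to make one trip and to sit on the panel for up to
five evenings in a row. An audience poll tells the organizers how attractive each
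possible panel is, and they want the total over the twelve evenings to be as high
as possible. Apparently they have to settle two entangled questions: whom to
invite, and when to replace whom. We show that the dates of the replacements can
be fixed before looking at the poll. Whatever the audience thinks, some best plan
changes the panel only after evenings $2$, $5$, $7$, and~$10$.

The organizers face a \emph{successive committee election}, a model due to
\citet{BKN20}. It asks for a series of $\tau$ committees of size~$k$ in which each
of the $m$ candidates holds office for at most one term, of length at most~$f$.
The quality of a series is either the sum of its committee scores (utilitarian) or
their minimum (egalitarian). Bredereck et al.\ showed that most variants are
NP-hard already for $k=3$ and $f=1$. \citet{JK25} then developed parameterized
algorithms. Their main result (Theorem~5 there) is that, for both quality measures
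and all scoring functions they study, the problem can be solved in
$\OO^\star(m!\,(k+1)^m)$ time. The point is that the exponential factor does not
depend on~$f$; tracking how long each member has served costs them
$\OO^\star(4^{fm})$. Their proof enumerates \emph{divisions}, each consisting of an
order of the candidates, a list of committees that are intervals in this order,
and a list of auxiliary candidate sets. It argues that some division captures an
optimal series, and it searches each division with a seven-index dynamic program
whose recurrence has five cases.

We prove this theorem in two short steps: (1)~by averaging over the residue
classes modulo~$f$, we replace the series by a weighted sequence of fewer than $2m$
committees whose only constraint is that \emph{non-neighbors are disjoint}, and
(2)~we find the best such sequence with a one-line recurrence. The proof uses no
outside result. It works for every polynomial-time computable scoring function,
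allows $\tau$ and $f$ to be written in binary, and gives the running time
$\OO^\star(5^m)$. For constant committee size, the same two steps also simplify
and speed up the color-coding algorithm of \citet[Theorem~7]{JK25}.
Table~\ref{tab:results} compares the bounds.

Both steps have precursors. The closest one to the first step is Lemma~1 of
\citet{BKN20}, which reduces the egalitarian problem to $f=1$. Our lemma is a
utilitarian counterpart, with a weighted form of $f=2$ as the target. Keeping the
best residue class is also the idea behind the shifting technique for
approximation schemes \citep{HM85,Baker94}, although here nothing is lost by it.
The second step is dynamic programming over subsets in the manner of
\citet{Bellman62} and \citet{HK62}. \citet[Theorem~3]{JK25} already use a table
indexed by two candidate sets for $f=2$, with a different recurrence. Our main
contribution is the observation that, up to weights, this special case is the whole
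problem.

Sequences of committees have also been studied when the ballots vary from one step
to the next \citep{BFK22,DFB23,BBF25}. Our averaging argument needs a committee to
have the same score at all times, so it does not address those models. For the
wider area of temporal voting we refer to the survey of \citet{EOT24}.

\section{Preliminaries}

We write $[x]$ for $\{1,\dots,x\}$. An \emph{election} $E=(C,V)$ has a set~$C$ of
$m$ candidates and a collection~$V$ of $n$ voters. Either each voter~$v$ ranks the
candidates, placing~$c$ at position $\pos_v(c)$, or each voter approves a subset of
them. A \emph{committee} is a subset of~$C$ with exactly $k$ elements, where
$1\le k\le m$.

\paragraph{Fixed-Parameter Tractability.}
The notation $\OO^\star$ hides factors polynomial in the input size. All numbers in
the input may be written in binary. A problem is \emph{fixed-parameter tractable}
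for a parameter~$x$ if it can be solved in $\OO^\star(g(x))$ time for a computable
function~$g$.

\paragraph{Committee Series Quality.}
Let $\tau$ and $f$ be positive integers. A series $\series=(W_1,\dots,W_\tau)$ of
committees is a \emph{consecutive $f$-frequency series}, or \emph{valid} for short,
if for every candidate~$c$ the set $\{t : c\in W_t\}$ is a (possibly empty)
interval of at most $f$ integers. In a valid series,
\begin{equation}\label{eq:far}
  W_t\cap W_{t'}=\emptyset \qquad\text{whenever } |t-t'|\ge f.
\end{equation}
A \emph{committee scoring function}~$\beta$ gives each committee a nonnegative
integer score. The \emph{utilitarian} and the \emph{egalitarian quality}
of~$\series$ are $\util(\series)\coloneqq\sum_{t\in[\tau]}\beta(W_t)$ and
$\egal(\series)\coloneqq\min_{t\in[\tau]}\beta(W_t)$.

\paragraph{Committee Scoring Functions.}
Our algorithms use $\beta$ as a black box and only require that $\beta(W)$ be
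computable in time polynomial in the input size. This covers all functions studied
by \citet{JK25}. For rankings, these are the Chamberlin--Courant score
$\sum_{v}\max_{c\in W}(m-\pos_v(c))$, its egalitarian version with $\min_v$ in place
of $\sum_v$, and the weakly separable scores $\sum_v\sum_{c\in W}\phi(\pos_v(c))$
for a given $\phi\colon[m]\to\mathbb{N}_0$. For approval ballots, they are the
number of voters who approve some member of~$W$, the indicator that this number is
at least $\gamma n$ for a given rational $\gamma\in(0,1]$, and the total number of
approvals received by the members of~$W$.

\paragraph{Central Problem.}
For $\alpha\in\{\util,\egal\}$ and a committee scoring function~$\beta$, we consider
the following problem.
\begin{quote}
  $\alpha$-$\beta$-\textsc{Successive Committees Election} (\SCE)\\
  \textbf{Input:} An election $E=(C,V)$, a committee size~$k$, a time
  horizon~$\tau$, a term limit~$f$, and an integer~$\eta$.\\
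  \textbf{Question:} Does some valid series $\series=(W_1,\dots,W_\tau)$ satisfy
  $\alpha(\series)\ge\eta$?
\end{quote}

\section{The Case of Few Candidates}\label{sec:few}

\begin{table}[t]
  \centering
  \begin{tabular}{lll}
    \toprule
    setting & \citet{JK25} & this paper (any $f$)\\
    \midrule
    few candidates
      & $\OO^\star(m!\,(k+1)^m)$ and $\OO^\star(4^{fm})$
      & $\OO^\star(5^m)$, Thm.~\ref{thm:main}\\
    few candidates, const.~$k$
      & as above
      & $\OO^\star(2^m)$, Thm.~\ref{thm:main}\\
    short horizon, const.~$k$
      & $\OO^\star(2^{k\tau(f+1)}(2e)^{k\tau}(k\tau)^{\log(k\tau)})$, const.~$f$
      & $\OO^\star(5.44^{kh})$, Thm.~\ref{thm:horizon}\\
    \bottomrule
  \end{tabular}
  \caption{Running times for the utilitarian problem, where
    $h=\min\{\tau,2\lceil\tau/f\rceil-1\}$. Our bounds assume a polynomial-time
    computable~$\beta$ and hold for the egalitarian problem too. For the
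    egalitarian problem and for $f=1$, \citet{JK25} also give the specialized
    bounds $\OO^\star(2^m)$ and, for constant~$k$,
    $\OO^\star(2.851^{(k-0.5501)\tau})$, which we do not reprove.}
  \label{tab:results}
\end{table}

A valid series can be far longer than~$m$, and terms can start and end at any
step. We first remove this freedom. Write
\[
  \tau=qf+r \qquad\text{with integers } q\ge0 \text{ and } 1\le r\le f,
\]
so that $q+1=\lceil\tau/f\rceil$. We cut the time line into $2q+1$ consecutive
blocks, where the $i$-th block has length
\[
  \ell_i\coloneqq
  \begin{cases}
    r   & \text{if $i$ is odd,}\\
    f-r & \text{if $i$ is even.}
  \end{cases}
\]
These lengths add up to $(q+1)r+q(f-r)=\tau$, and any two neighboring blocks have
total length~$f$. If $r=f$, then the even blocks are empty. We will elect just one
committee per block.

\begin{definition}
  A \emph{chain} of length~$b$ is a sequence $(X_1,\dots,X_b)$ of committees such
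  that $X_i\cap X_j=\emptyset$ whenever $|i-j|\ge2$. Its \emph{weight} is
  $\sum_{i=1}^{b}\ell_i\,\beta(X_i)$.
\end{definition}

Neighbors in a chain may overlap or even coincide. To see why chains suffice, write
a series in rows of length~$f$, as in Figure~\ref{fig:columns}. This produces $r$
long columns and $f-r$ short ones. We copy the best long column over all long
columns, and the best short column over all short ones.

\begin{figure}[t]
  \centering
  $\begin{array}{cc|ccc}
    W_1    & \boxed{W_2}    & \boxed{W_3} & W_4 & W_5\\[5pt]
    W_6    & \boxed{W_7}    & \boxed{W_8} & W_9 & W_{10}\\[5pt]
    W_{11} & \boxed{W_{12}} &             &     &
  \end{array}
  \qquad\longrightarrow\qquad
  \begin{array}{cc|ccc}
    W_2    & W_2    & W_3 & W_3 & W_3\\[7pt]
    W_7    & W_7    & W_8 & W_8 & W_8\\[7pt]
    W_{12} & W_{12} &     &     &
  \end{array}$
  \caption{Lemma~\ref{lem:chain} for the festival, where $\tau=12$, $f=5$, and
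    $q=r=2$. Here the best long column is $x=2$ and the best short column is $y=3$.
    They form the chain $(W_2,W_3,W_7,W_8,W_{12})$, which unfolds into the valid
    series on the right.}
  \label{fig:columns}
\end{figure}

\begin{lemma}\label{lem:chain}
  Let $\beta$ be any committee scoring function.
  \begin{enumerate}
    \item[(a)] If $(X_1,\dots,X_{2q+1})$ is a chain, then repeating each $X_i$
      exactly $\ell_i$ times, in order, gives a valid series whose utilitarian
      quality equals the weight of the chain.
    \item[(b)] For every valid series~$\series$, there is a chain of length $2q+1$
      that consists of committees of~$\series$ and has weight at least
      $\util(\series)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) A candidate who serves at all does so throughout one block or throughout two
  neighboring blocks, hence during an interval of at most $f$ steps. The quality of
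  the series is $\sum_i\ell_i\,\beta(X_i)$.

  (b) For $z\in[f]$, let $s(z)$ be the sum of $\beta(W_t)$ over all $t\in[\tau]$
  with $t\equiv z \pmod f$. Choose $x$ maximizing~$s$ over $\{1,\dots,r\}$, and $y$
  maximizing~$s$ over $\{r+1,\dots,f\}$; if $r=f$, put $y=f$. Consider the $2q+1$
  committees
  \[
    W_x,\ W_y,\ W_{x+f},\ W_{y+f},\ \dots,\ W_{y+(q-1)f},\ W_{x+qf}.
  \]
  Their indices never decrease, and they grow by exactly~$f$ every two positions.
  So, by~\eqref{eq:far}, these committees form a chain. Its odd positions run
  through the residue class of~$x$ in~$[\tau]$. Its even positions run through the
  class of~$y$, unless $r=f$, in which case they contribute no weight. Thus its
  weight is
  \[
    r\,s(x)+(f-r)\,s(y)\ \ge\ s(1)+\dots+s(f)\ =\ \util(\series). \qedhere
  \]
\end{proof}

It remains to find a heaviest chain, which we do by removing its committees one at
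a time from the end.

\begin{theorem}\label{thm:main}
  For $\alpha\in\{\util,\egal\}$ and every polynomial-time computable~$\beta$,
  \SCE{} can be solved in $\OO^\star(5^m)$ time. For constant~$k$, it can be solved
  in $\OO^\star(2^m)$ time.
\end{theorem}

\begin{proof}
  We may assume that $\alpha=\util$. Indeed, for $\alpha=\egal$ we give a
  committee~$W$ the new score~$1$ if $\beta(W)\ge\eta$ and~$0$ otherwise, and we ask
  for utilitarian quality at least~$\tau$. We may also assume that $q<m$, and
  reject otherwise, because a valid series contains the $q+1$ pairwise disjoint
  committees $W_1,W_{1+f},\dots,W_{1+qf}$.

  For $i\in[2q+1]$ and $A\subseteq B\subseteq C$, let $T(i,A,B)$ be the largest
  weight of a chain $(X_1,\dots,X_i)$ with
  \[
    X_1,\dots,X_{i-1}\subseteq A \qquad\text{and}\qquad X_i\subseteq B.
  \]
  We set $\max\emptyset=-\infty$ and $T(0,A,B)=0$. By Lemma~\ref{lem:chain}, the
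  answer is yes if and only if $T(2q+1,C,C)\ge\eta$.

  A committee~$X$ can be appended to a chain $(X_1,\dots,X_{i-1})$ exactly when it
  is disjoint from $X_1,\dots,X_{i-2}$. So, once $X_i=X$ is fixed, the earlier
  committees may form any chain with $X_1,\dots,X_{i-2}\subseteq A\setminus X$ and
  $X_{i-1}\subseteq A$. Therefore
  \begin{equation}\label{eq:dp}
    T(i,A,B)=\max_{X\subseteq B,\ |X|=k}
      \bigl(\ell_i\,\beta(X)+T(i-1,\,A\setminus X,\,A)\bigr).
  \end{equation}

  We evaluate~\eqref{eq:dp} for $i=1,\dots,2q+1$, that is, in fewer than $2m$
  rounds. Each round inspects at most $5^m$ triples $(A,B,X)$, since a candidate
  lies either outside~$B$ or in one of the four parts into which $A$ and~$X$
  cut~$B$. All finite values have polynomially many bits, so the running time is
  $\OO^\star(5^m)$.

  Finally, only the entries with $|B\setminus A|\le k$ are needed, because
  $T(2q+1,C,C)$ and every entry on the right-hand side of~\eqref{eq:dp} are of this
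  form. That leaves at most $2^m(m+1)^{k}m^k$ triples per round, which is
  $\OO^\star(2^m)$ for constant~$k$.
\end{proof}

Since $5^m\le e^5\,m!$, Theorem~\ref{thm:main} implies the
$\OO^\star(m!\,(k+1)^m)$ bound of \citet[Theorem~5]{JK25} for all $k$, $f$,
and~$\tau$, both quality measures, and all their scoring functions. The algorithm
also finds a solution when there is one. Tracing back the maximizers
in~\eqref{eq:dp} gives a heaviest chain, which by Lemma~\ref{lem:chain}(a) describes
the series as a list of committees with multiplicities.

\section{The Case of Short Time Horizon}

When there are many candidates but few blocks, a chain involves only a small part
of~$C$. As \citet[Theorems~7 and~8]{JK25} do, we exploit the small size of a
solution with the color-coding method of \citet{AYZ95}. We need the standard
construction of perfect hash families.

\begin{proposition}[\citealp{NSS95}]\label{prop:hash}
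  Given a set~$C$ of size~$m$ and $p\in[m]$, one can construct in
  $\OO^\star(e^pp^{\OO(\log p)})$ time a family of $\OO^\star(e^pp^{\OO(\log p)})$
  maps $\chi\colon C\to[p]$ such that, for every subset of~$C$ of size at most~$p$,
  some map of the family is injective on it.
\end{proposition}

It now suffices to run recurrence~\eqref{eq:dp} on sets of colors.

\begin{theorem}\label{thm:horizon}
  Let $k$ be constant and let $h=\min\{\tau,\,2\lceil\tau/f\rceil-1\}$. For
  $\alpha\in\{\util,\egal\}$ and every polynomial-time computable~$\beta$, \SCE{}
  can be solved in $\OO^\star(5.44^{kh})$ time.
\end{theorem}

\begin{proof}
  As in the proof of Theorem~\ref{thm:main}, assume that $\alpha=\util$ and $q<m$.
  Note that $h=\min\{\tau,2q+1\}$. Put $p=\min\{m,kh\}$ and construct the family of
  Proposition~\ref{prop:hash}. For a map~$\chi$ in the family, call a sequence of
  committees a \emph{$\chi$-chain} if $\chi(X_i)\cap\chi(X_j)=\emptyset$ whenever
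  $|i-j|\ge2$. Every $\chi$-chain is a chain. Conversely, the chain of
  Lemma~\ref{lem:chain}(b) has at most $h$ distinct committees and thus involves at
  most $p$ candidates. Some~$\chi$ in the family is injective on these candidates,
  and for this~$\chi$ it is a $\chi$-chain. By Lemma~\ref{lem:chain}, the answer is
  therefore yes if and only if, for some~$\chi$ in the family, there is a
  $\chi$-chain of length $2q+1$ and weight at least~$\eta$.

  Fix~$\chi$. For $A\subseteq B\subseteq[p]$, let $T_\chi(i,A,B)$ be the largest
  weight of a $\chi$-chain $(X_1,\dots,X_i)$ with
  $\chi(X_1),\dots,\chi(X_{i-1})\subseteq A$ and $\chi(X_i)\subseteq B$, and let
  $T_\chi(0,A,B)=0$. Fixing the last committee, as for~\eqref{eq:dp}, gives
  \[
    T_\chi(i,A,B)=\max_{\substack{X\subseteq C,\ |X|=k\\ \chi(X)\subseteq B}}
      \bigl(\ell_i\,\beta(X)+T_\chi(i-1,\,A\setminus\chi(X),\,A)\bigr).
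  \]
  To compute $T_\chi(2q+1,[p],[p])$, we again need only the entries with
  $|B\setminus A|\le k$. So each of the fewer than $2m$ rounds inspects at most
  $2^p(p+1)^km^k$ triples. Over the whole family, the running time is
  $\OO^\star((2e)^pp^{\OO(\log p)})$. This is $\OO^\star(5.44^{kh})$, because
  $2e<5.44$ and $p\le kh$.
\end{proof}

In particular, for constant~$k$ the problem is fixed-parameter tractable for
$\lceil\tau/f\rceil$. The time horizon only has to be short relative to the length
of a term.

\section{Conclusions and Future Directions}

For utilitarian and egalitarian quality, long terms of office add little to the
difficulty of electing successive committees. If there is a valid series at all,
then some optimal one changes its committee only after steps congruent to $0$ or
$\tau$ modulo~$f$, and each term covers at most two of the resulting blocks.
Fixed-parameter tractability for the number of candidates then follows from a single
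recurrence.

We leave two questions. First, can the utilitarian problem be solved in
$\OO^\star(2^m)$ time when both $k$ and~$f$ are unrestricted? Second, which other
ways of aggregating committee scores admit a counterpart of Lemma~\ref{lem:chain}?
\citet[Corollary~1]{JK25} state an extension of their theorem to arbitrary
computable aggregations. Our argument treats sums and minima, and we make no claim
about that extension.

\end{document}
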